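# Replacing One Block at a Time: A Correction and Short Proof of the Fine-Grained Risk Bound for Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026a) split a latent representation into domain-invariant, spurious invariant and domain-variant blocks. Their main theorem bounds the target risk by terms attached to these blocks. We show that this theorem is false as stated, so no proof of it at full strength exists. In a three-dimensional example the target risk is $1$ while the bound is arbitrarily small. We then give a short proof of the same inequality under two added conditions: the blocks are independent, and the loss satisfies a centering condition. The proof subtracts a constant from the loss and replaces one block at a time. It recovers every term and the published constant $1/3$, for instance for affine hypotheses with Lipschitz loss and for logistic classifiers with 0–1 loss. On bounded latent spaces, the centering condition is also necessary for the inequality to hold for all domains with independent blocks. Finally, a version with conditional densities needs no independence.

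**Keywords:** Domain generalization, Risk bound, Counterexample, Weighted total variation, Tri-space latent representation

## 1. Introduction

Classical learning guarantees require training and test data to share a distribution. Domain adaptation relaxes this requirement by charging for the discrepancy between a source and a target (Ben-David et al., 2010). Domain generalization asks for a similar guarantee when several sources are observed and the target is not.

Two common strategies are to align the sources and to diversify them. Theorem 2 of Wang et al. (2026a) is meant to account for both, through separate terms attached to separate blocks of features. Its published argument, their Eqs. (40)–(58), estimates four integrals using convexity of the activation and a mean value theorem. In seeking a simpler proof, we found that the statement itself needs repair. **We therefore do not prove the theorem as printed. We disprove it, and give a short proof of a corrected statement with the same conclusion.**

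The simplification comes from keeping the sign of a difference of densities. Such a difference integrates to zero, so any constant may be subtracted from the loss before absolute values are taken. When only one block changes, the constant may depend on the other two blocks and absorb their contribution. Our results are these:

- We give two counterexamples. The first defeats every constant in place of $1/3$. The second has independent coordinates and a convex activation, and defeats every constant below $1/2$.
- We prove the inequality for independent blocks under a centering condition, which we verify for standard hypotheses and losses.
- We show that this condition is necessary on bounded latent spaces. There, the short proof covers every hypothesis and loss for which the inequality holds for all domains with independent blocks.
- We extend the bound to dependent blocks by using conditional densities.

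Section 2 reviews earlier work, and Section 3 states the published claim. Section 4 presents the counterexamples and the corrected theorem. Section 5 treats necessity and dependent blocks, and Section 6 concludes. The appendices contain all proofs. None uses a result of Wang et al. (2026a).

## 2. Related Work

Our tools are standard. This section records their origins.

### 2.1 Limits of Domain-Invariant Representations

Zhao et al. (2019) and Johansson et al. (2019) showed that aligned features and small source risk do not force small target risk. Our first counterexample reverses the correlation between a feature and the label. This device appears in Colored MNIST (Arjovsky et al., 2019) and in Appendix H of Wang et al. (2026a) itself, where it illustrates the bound. We observe that the terms of the bound cannot detect such a reversal.

### 2.2 Weighted Total Variation

Replacing one factor at a time is the classical proof that total variation is subadditive over products. Ding et al. (2020) study subadditivity for more general divergences and graphical models. Centering a test function is also classical. For a single weight, Hairer and Mattingly (2011, Lemma 2.1) identify the seminorm dual to weighted total variation with a weighted supremum norm modulo constants. Our centering condition and its converse use the same duality for a family of weights.

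### 2.3 Generalization Theory

Ben-David et al. (2010, Theorem 1) bound the target risk by the source risk, a total variation term and a labeling term. Zhao et al. (2019) give a version that depends on the hypothesis class. Albuquerque et al. (2019) compare an unseen target with mixtures of the sources, and Sicilia et al. (2023) enlarge this reference set. The last step of our proof is their triangle inequality argument.

The three blocks and the form of the bound are due to Wang et al. (2026a). The later bound of Wang et al. (2026b) concerns a different quantity, the risk averaged over a distribution of domains. We know of no other proof or correction of the theorem studied here.

## 3. Preliminaries

### 3.1 Notations and Setup

Let $S$ be a finite set of sources and $T$ a set of targets. Each domain $e\in S\cup T$ has a Lebesgue density $D_e$ on a latent space $\mathcal Z\subseteq\mathbb R^{d_z}$ and a labeling function $f_e:\mathcal Z\to\{0,1\}$. We take $\mathcal Z$ to be a product of nondegenerate intervals containing $0$, possibly unbounded. All functions are measurable.

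The bound involves $\hat h(z)=h(3z)$, so hypotheses $h\in\mathcal H$ are maps $3\mathcal Z\to[0,1]$. We write $\hat{\mathcal H}=\{\hat h:h\in\mathcal H\}$. For a loss $\ell\ge0$, the risk is
$$\varepsilon_e(h)=\int_{\mathcal Z}\ell(h(z),f_e(z))\,D_e(z)\,dz. \tag{1}$$

Table 1 partitions the coordinates by their one-dimensional marginals. Accordingly $\mathcal Z=\mathcal Z^\Gamma\times\mathcal Z^\Phi\times\mathcal Z^\Xi$ and $z=\gamma+\phi+\xi$, where each block is padded with zeros. The marginal density of block $K$ is $D_e^K$. An empty block is a single point of mass one, and $0\cdot\infty=0$.

| Set | Name | The marginal of each coordinate |
|---|---|---|
| $\Gamma$ | Domain-invariant | agrees in all domains |
| $\Phi$ | Spurious invariant | agrees in all sources and differs in some target |
| $\Xi$ | Domain-variant | differs between two sources |

Table 1: The three feature sets.

### 3.2 The Published Risk Bound

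**Assumption 1.** *There is $\mathcal L>0$ such that $\ell(x,y)\le\mathcal L|x-y|$ for all $x,y\in[0,1]$.*

**Assumption 2.** *Each $f_e$ depends only on $\gamma$.*

**Remark.** Wang et al. also normalize $f_e$ to vanish at $\gamma=0$. In our constructions this set is null, so the normalization can be imposed without changing any quantity.

Fix a target $t$ and weights $\pi_s\ge0$ with sum $1$. For densities $p,q$ on $\mathcal Z^\Xi$, let
$$d(p,q)=\sup_{g\in\hat{\mathcal H}}\int_{\mathcal Z^\Xi}|p-q|\,g. \tag{2}$$
This is a pseudometric, and $d(p,q)\le\|p-q\|_1\le2$. With $D^\Phi$ denoting the common source density of $\phi$, define
$$R_\Xi=\max_{s,s'\in S}d(D_s^\Xi,D_{s'}^\Xi),\qquad R_\Phi=\sup_{g\in\hat{\mathcal H}}\int_{\mathcal Z^\Phi}g,\qquad B=\sup_{\mathcal Z^\Phi}|D_t^\Phi-D^\Phi|,$$
$$U=\Big\{D:\sum_s\pi_s\,d(D,D_s^\Xi)\le R_\Xi\Big\},\qquad R_U=\inf_{D\in U}d(D_t^\Xi,D),$$
$$\lambda=\min\Big\{\sum_s\pi_sE_{D_t}|f_s-f_t|,\ \sum_s\pi_sE_{D_s}|f_s-f_t|\Big\}.$$
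Note that every source marginal $D_s^\Xi$ belongs to $U$. For $c>0$, consider the inequality
$$\varepsilon_t(h)\le\sum_{s\in S}\pi_s\varepsilon_s(h)+c\mathcal L\big(R_U+R_\Xi+BR_\Phi\big)+\mathcal L\lambda. \tag{3}$$

Theorem 2 of Wang et al. (2026a), written out in their Eq. (58), asserts that Assumptions 1 and 2 imply (3) with $c=1/3$ for every $h\in\mathcal H$. They choose $\pi$ to minimize $R_U$. Our counterexamples and upper bounds hold for every $\pi$.

## 4. Main Results

We first show that the published assumptions are insufficient. We then state the corrected theorem and its main cases.

### 4.1 Counterexamples to the Published Bound

**Theorem 1.** *Let $\ell(x,y)=|x-y|$ and $\mathcal L=1$. In each case below there are two sources and one target satisfying Assumption 2, and a hypothesis $h$, such that (3) fails for every $\pi$ and every class $\mathcal H\ni h$. Each of $\Gamma,\Phi,\Xi$ consists of one coordinate.*

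1. *The constant $c>0$ is arbitrary, $\mathcal Z=[-1,1]^3$, and $h$ may be chosen affine, logistic or $\{0,1\}$-valued.*
2. *The constant satisfies $c<1/2$, $\mathcal Z=[0,1]^3$, the coordinates are independent in every domain, and $h$ is a ReLU unit.*

Appendix A gives the constructions, including variants on a whole Euclidean space. At $c=1/3$, the two examples turn (3) into $1\le7/12$ and $9/10\le11/15$.

**Remark.** One faulty step in the published argument is Eq. (44), which replaces differences of joint densities by differences of marginals. For $g\ge0$ we have
$$\int_{\mathcal Z}|D_t-D_s|(z)\,g(\xi)\,dz\ \ge\ \int_{\mathcal Z^\Xi}|D_t^\Xi-D_s^\Xi|\,g,$$
whereas an upper bound needs the reverse inequality. In addition, their Eq. (40) applies the one-sided Assumption 1 to both terms of a difference.

### 4.2 The Corrected Fine-Grained Risk Bound

The first counterexample calls for a restriction on the domains. The second calls for a restriction on the hypothesis and loss.

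**Assumption 3 (Independent Blocks).** *Every domain has the form $D_e(z)=D^\Gamma(\gamma)D_e^\Phi(\phi)D_e^\Xi(\xi)$, with $D_s^\Phi=D^\Phi$ for all $s\in S$.*

**Remark.** Wang et al. already use that $D^\Gamma$ is common to all domains and $D^\Phi$ to all sources. The addition is the factorization. Coordinates within a block may be dependent.

**Definition 1 (Centered Hypothesis).** *Let $K\in\{\Phi,\Xi\}$. A slice along $K$ is a function*
$$F(u)=\ell(h(v+u),y),\qquad u\in\mathcal Z^K,$$
*where $y\in\{0,1\}$ and $v$ fixes the other two blocks. We call $h$ $c$-centered if, for each $K$, each $y$ and almost every $v$, there is a number $a$ such that*
$$\int_{\mathcal Z^K}|F-a|\,\rho\ \le\ c\mathcal L\sup_{g\in\hat{\mathcal H}}\int_{\mathcal Z^K}g\,\rho. \tag{4}$$
*This is required for $\rho\equiv1$ when $K=\Phi$, and for all integrable $\rho\ge0$ when $K=\Xi$.*

**Theorem 2.** *Under Assumptions 1–3, inequality (3) holds for every $c$-centered $h\in\mathcal H$, every target and every $\pi$.*

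Appendix B contains the proof. It passes from the target to a source by replacing the label, then the density of $\phi$, then the density of $\xi$. These replacements produce $\lambda$, $BR_\Phi$ and $R_U+R_\Xi$, respectively.

Call $\mathcal H$ *saturated* if it contains constant functions with values arbitrarily close to $1$. A logistic output layer with free weights and bias is an example.

**Corollary 1.** *Under Assumptions 1–3, inequality (3) holds in each case of Table 2. In cases (a)–(d), the published inequality therefore holds with no change to its terms or constants.*

| Case | Class $\mathcal H$ | Hypothesis $h$ | Loss | $c$ |
|---|---|---|---|---|
| (a) | any | affine | $\mathcal L$-Lipschitz in $x$ | $1/3$ |
| (b) | saturated | affine | squared | $1/3$ |
| (c) | saturated | convex, with $\mathcal Z=-\mathcal Z$ | $\mathcal L$-Lipschitz in $x$ | $1/4$ |
| (d) | saturated | any | $\mathbb I[\lvert x-y\rvert\ge1/2]$ | $1/4$ |
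| (e) | saturated | any | any | $1/2$ |

Table 2: Cases of the corrected bound.

Appendix C verifies these cases. By Theorem 1(2), the constant in (e) is optimal.

## 5. Theoretical Extensions

We now ask how far the two added conditions can be relaxed.

### 5.1 Necessity of the Centering Condition

**Theorem 3.** *Let $\mathcal Z$ be bounded, and fix a partition of its coordinates into nonempty sets $\Gamma,\Phi,\Xi$. Fix $c>0$, $h\in\mathcal H$ and a loss satisfying Assumption 1. Suppose that for every family of domains with these feature sets that satisfies Assumptions 2 and 3, and for every target in it, (3) holds for at least one $\pi$. Then $h$ is $c$-centered.*

Appendix D contains the proof. Theorem 2 does not depend on it.

For an application, take $\mathcal Z=[0,1]^3$, $h(z)=\xi/3$, $\mathcal H=\{h\}$ and $\mathcal L=1$. Along $\Xi$, condition (4) says that $|F(u)-a|\le cu$ almost everywhere.

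- For the absolute loss and $y=0$, we have $F(u)=u/3$. This forces $a=0$ and $c\ge1/3$, so the constant in case (a) is optimal.
- For $\ell(x,y)=|x-y|\,\mathbb I[|x-y|>5/6]$ and $y=1$, we have $F(u)=(1-u/3)\,\mathbb I[u<1/2]$. This forces $a=1$ and $c\ge2$. Thus Assumption 1 cannot replace the Lipschitz condition in case (a).

### 5.2 A Risk Bound for Dependent Blocks

Appendix H of Wang et al. (2026a) informally treats the distribution of $\phi$ as conditional on $\gamma$. Making that reading explicit removes the need for independence.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\mathcal H$ be saturated. Suppose that $\gamma$ has the same law in all domains and that $(\gamma,\phi)$ has the same law in all sources. Modify Section 3.2 as follows:*

- *$D_e^\Phi$ is the conditional density of $\phi$ given $\gamma$, and the supremum in $B$ runs over $(\gamma,\phi)$.*
- *$D_e^\Xi$ and the members of $U$ are conditional densities of $\xi$ given $(\gamma,\phi)$, and $d$ is averaged over the source law of $(\gamma,\phi)$.*

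*Then (3) holds for every $h\in\mathcal H$ and every $\pi$, with $c=(\sup\ell)/(2\mathcal L)\le1/2$.*

Appendix E contains the proof. For the 0–1 loss of case (d), this gives $c\le1/4$, so the published constant is valid in the conditional form.

## 6. Conclusion

The fine-grained risk bound does not follow from its published assumptions. For independent blocks and centered hypotheses, it follows from one integral estimate, three substitutions and the triangle inequality. The corrected results have the following limitations:

- **Independence.** Assumption 3 cannot simply be dropped, but we do not claim that it is necessary for an individual family of domains. Theorem 4 avoids it only by changing the terms of the bound.
- **Unbounded latent spaces.** On all of $\mathbb R^{d_z}$, bounded affine or convex hypotheses are constant, so cases (a)–(c) are trivial there.
- **Saturated classes.** For these classes, $d$ is the $L^1$ distance and $R_\Phi$ is the volume of $\mathcal Z^\Phi$. If that volume is infinite and $B>0$, both the published and the corrected bounds are vacuous.

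## References

I. Albuquerque, J. Monteiro, M. Darvishi, T. H. Falk, and I. Mitliagkas. Generalizing to unseen domains via distribution matching. arXiv:1911.00804, 2019.

M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 79:151–175, 2010.

M. Ding, C. Daskalakis, and S. Feizi. GANs with conditional independence graphs: On subadditivity of probability divergences. arXiv:2003.00652, 2020.

M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pages 109–117, 2011. arXiv:0810.2777.

F. D. Johansson, D. Sontag, and R. Ranganath. Support and invertibility in domain-invariant representations. arXiv:1903.03448, 2019.

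A. Sicilia, X. Zhao, and S. J. Hwang. Domain adversarial neural networks for domain generalization: When it works and how to improve. *Machine Learning*, 112(7):2685–2721, 2023.

X. Wang, L. Bai, X. Yang, R. Y. D. Xu, and J. Liang. Bridging domain invariance and diversity: A fine-grained risk bound for domain generalization. *Journal of Machine Learning Research*, 27(137):1–54, 2026a.

X. Wang, L. Bai, X. Yang, and R. Y. D. Xu. Extending Rademacher complexity-based generalization theory to domain generalization. arXiv:2611.25650, 2026b.

H. Zhao, R. Tachet des Combes, K. Zhang, and G. J. Gordon. On learning invariant representations for domain adaptation. In *International Conference on Machine Learning*, pages 7523–7532, 2019.

## Appendix A. Proof of Theorem 1

**Proof.** Write the three coordinates as $(\gamma,\phi,\xi)$, and let $0<\delta\le1/2$.

**(1) Dependent blocks.** Let $u_0$ and $u_1$ be the uniform densities on $[-1,0]$ and $(0,1]$, and let $u=(u_0+u_1)/2$. Give every domain the label $\mathbb I[\gamma>0]$, and set
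$$\begin{aligned}
D_{s_1}&=\tfrac12\big[u_0(\gamma)u_0(\xi)+u_1(\gamma)u_1(\xi)\big]\,u(\phi),\\
D_{s_2}&=(1-\delta)D_{s_1}+\delta\,u(\gamma)u(\phi)u_1(\xi),\\
D_t&=\tfrac12\big[u_0(\gamma)u_1(\xi)+u_1(\gamma)u_0(\xi)\big]\,\big((1-\delta)u+\delta u_1\big)(\phi).
\end{aligned}$$
The marginal of $\phi$ in $t$ and that of $\xi$ in $s_2$ equal $(1-\delta)u+\delta u_1$. Every other one-dimensional marginal equals $u$. Hence the three coordinates lie in $\Gamma$, $\Phi$ and $\Xi$, respectively.

Since $D_t^\Xi=D_{s_1}^\Xi\in U$, and $|u_1-u|=1/2$ on $[-1,1]$, every $\mathcal H$ and $\pi$ give
$$R_U=0,\qquad R_\Xi\le\delta,\qquad B=\delta/2,\qquad R_\Phi\le2,\qquad\lambda=0.$$

Take $h(z)=\sigma(\xi)$, where $\sigma(x)$ is $1/2+x/6$, $1/(1+e^{-x})$ or $\mathbb I[x>0]$. In each case $\Delta=\int\sigma\,(u_1-u_0)$ lies in $(0,1]$, and
$$\varepsilon_{s_1}(h)=\frac{1-\Delta}2,\qquad\varepsilon_{s_2}(h)=\frac{1-\Delta+\delta\Delta}2,\qquad\varepsilon_t(h)=\frac{1+\Delta}2.$$
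Thus (3) would imply $\Delta\le(1/2+2c)\delta$, which fails for small $\delta$. For the step function, $\Delta=1$, and the choice $c=1/3$, $\delta=1/2$ gives $1\le7/12$.

The same densities work on $\mathcal Z=\mathbb R^3$ with the step function and $\mathcal H=\{h\}$, because then $R_\Phi=0$. Deleting the coordinate $\phi$ makes $B=0$, and gives a counterexample on $\mathbb R^2$ for any class containing the step or logistic hypothesis.

**(2) Independent blocks.** Let $u_I$ be the uniform density on an interval $I$. Let every label be $0$, and let $h(z)=\max\{0,1-2\xi\}$. Take independent coordinates, with $\gamma$ uniform on $[0,1]$ and the following other marginals.

| Domain | Density of $\phi$ | Density of $\xi$ |
|---|---|---|
| $s_1$ | $u_{[0,1]}$ | $u_{[1/2,1]}$ |
| $s_2$ | $u_{[0,1]}$ | $(1-\delta)u_{[1/2,1]}+\delta u_{[3/4,1]}$ |
| $t$ | $(1-\delta)u_{[0,1]}+\delta u_{[0,1/2]}$ | $u_{[0,\delta]}$ |

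Again the coordinates lie in $\Gamma$, $\Phi$ and $\Xi$. Both source risks vanish, and $\varepsilon_t(h)=1-\delta$. For every $\mathcal H$ and $\pi$,
$$R_U\le2,\qquad R_\Xi\le\delta,\qquad B=\delta,\qquad R_\Phi\le1,\qquad\lambda=0.$$
Thus (3) would imply $1-\delta\le2c(1+\delta)$, which fails for small $\delta$ when $c<1/2$. The choice $c=1/3$, $\delta=1/10$ gives $9/10\le11/15$. ∎

## Appendix B. Proof of Theorem 2

**Proof.** Let $F$ be a slice along $K$, with $a$ as in (4), and let $p,q$ be densities on $\mathcal Z^K$. Since $\int(p-q)=0$,
$$\int F\,(p-q)=\int(F-a)(p-q)\le\int|F-a|\,|p-q|\le
\begin{cases}c\mathcal L\,R_\Phi\sup|p-q|,&K=\Phi,\\ c\mathcal L\,d(p,q),&K=\Xi.\end{cases} \tag{5}$$

Define
$$r(f,p,q)=\iiint\ell\big(h(\gamma+\phi+\xi),f(\gamma)\big)\,D^\Gamma(\gamma)\,p(\phi)\,q(\xi)\,d\gamma\,d\phi\,d\xi.$$
By Assumptions 2 and 3, $\varepsilon_e(h)=r(f_e,D_e^\Phi,D_e^\Xi)$. Fix a source $s$ and replace the arguments one at a time:
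$$\begin{aligned}
\varepsilon_t(h)-r(f_s,D_t^\Phi,D_t^\Xi)&\le\mathcal L\,E_{D^\Gamma}|f_s-f_t|,\\
r(f_s,D_t^\Phi,D_t^\Xi)-r(f_s,D^\Phi,D_t^\Xi)&\le c\mathcal L\,BR_\Phi,\\
r(f_s,D^\Phi,D_t^\Xi)-\varepsilon_s(h)&\le c\mathcal L\,d(D_t^\Xi,D_s^\Xi).
\end{aligned} \tag{6}$$
The first line holds because $0\le\ell\le\mathcal L$ and the labels are binary. Each of the other lines is (5), integrated over the two unchanged blocks.

Add the three lines and average with weights $\pi_s$. The labeling terms give $\mathcal L\lambda$, since $\gamma$ has density $D^\Gamma$ in every domain. Finally, for each $D\in U$,
$$\sum_s\pi_s\,d(D_t^\Xi,D_s^\Xi)\le d(D_t^\Xi,D)+\sum_s\pi_s\,d(D,D_s^\Xi)\le d(D_t^\Xi,D)+R_\Xi. \tag{7}$$
Taking the infimum over $D$ gives (3). ∎

## Appendix C. Proof of Corollary 1

**Proof.** By Theorem 2, it suffices to verify (4).

**(a)** An affine $h$ satisfies $h(\gamma+\phi+\xi)=\frac13\big(\hat h(\gamma)+\hat h(\phi)+\hat h(\xi)\big)$. Along a slice, therefore, $h(v+u)=b+\hat h(u)/3$ for a constant $b\in[0,2/3]$. With $a=\ell(b,y)$ we get $|F-a|\le\mathcal L\hat h/3$, which implies (4).

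For a saturated class, the supremum in (4) equals $\int\rho$. It then suffices that each slice take values in an interval of length $2c\mathcal L$, since we may choose its midpoint as $a$.

**(b)** By the identity in (a), $h$ varies by at most $1/3$ along a slice. The squared loss is $2$-Lipschitz, and Assumption 1 forces $\mathcal L\ge1$. So $F$ varies by at most $2\mathcal L/3$.

**(c)** For $u,u'\in\mathcal Z^K$, symmetry gives $2u-u'\in3\mathcal Z^K$. Hence
$$h(v+u)\le\tfrac12h(v+u')+\tfrac12h(v+2u-u')\le h(v+u')+\tfrac12.$$
So $F$ varies by at most $\mathcal L/2$.

**(d)** Assumption 1 forces $\mathcal L\ge2$, so $0\le F\le1\le\mathcal L/2$.

**(e)** Assumption 1 gives $0\le F\le\mathcal L$. ∎

## Appendix D. Proof of Theorem 3

**Proof.** Fix $y\in\{0,1\}$ and give every domain the constant label $y$.

**(1) Comparing two product densities.** Let $\alpha$ be a density on $\mathcal Z^\Gamma$, let $p,p'$ be bounded densities on $\mathcal Z^\Phi$, and let $q,q'$ be densities on $\mathcal Z^\Xi$. Define $r$ as in Appendix B, with $D^\Gamma=\alpha$. We claim that
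$$r(y,p',q')-r(y,p,q)\le c\mathcal L\big(d(q',q)+R_\Phi\sup|p'-p|\big). \tag{8}$$

Choose densities $p^*$ and $q^*$ that differ from $p$ and $q$, respectively, in every one-dimensional marginal. Uniform densities on sufficiently small cubes will do. For $0<\delta<1$, take the sources
$$\alpha\otimes p\otimes q,\qquad\alpha\otimes p\otimes\big((1-\delta)q+\delta q^*\big),$$
and the targets $\alpha\otimes p'\otimes q'$ and $\alpha\otimes p^*\otimes q$. This family satisfies Assumptions 2 and 3 and has exactly the prescribed feature sets.

For the first target and any $\pi$, the weighted source risk is at most $r(y,p,q)+\delta\mathcal L$. Also $R_U\le d(q',q)$, $R_\Xi\le2\delta$, $B=\sup|p'-p|$ and $\lambda=0$. Applying (3) and letting $\delta\to0$ proves (8).

**(2) Passing to slices.** Fix $K$, and define a vector space $V$ with a finite seminorm $N$:

- If $K=\Xi$, let $V=L^1(\mathcal Z^\Xi)$ and $N(\mu)=\sup_{g\in\hat{\mathcal H}}\int g|\mu|$.
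- If $K=\Phi$, let $V$ consist of the bounded measurable functions on $\mathcal Z^\Phi$, and let $N(\mu)=R_\Phi\sup|\mu|$.

Let $V_0=\{\mu\in V:\int\mu=0\}$, and write $F_v$ for the slice at $v$. Any $\mu\in V_0$ that is not almost everywhere zero is a positive multiple of a difference of two densities, namely its normalized positive and negative parts. Apply (8) to these densities in block $K$, keeping the other two blocks unchanged and uniform on a small cube. Lebesgue's differentiation theorem gives
$$\int F_v\,\mu\le c\mathcal L\,N(\mu)\quad\text{for almost every }v. \tag{9}$$

The exceptional set can be chosen independently of $\mu$. Indeed, apply (9) to a countable $L^1$-dense subset of $\{\mu\in V_0:N(\mu)\le1\}$. Since $F_v$ is bounded, outside one null set of $v$ we have $\int F_v\mu\le c\mathcal L$ on this entire set. Scaling gives (9) on all of $V_0$.

**(3) Finding the constant.** Fix $v$ outside that null set. By the Hahn–Banach theorem, the functional $\mu\mapsto\int F_v\mu$ on $V_0$ has a linear extension $\Lambda$ to $V$ with $\Lambda\le c\mathcal LN$. The difference $\Lambda(\mu)-\int F_v\mu$ vanishes whenever $\int\mu=0$, so it equals $-a\int\mu$ for some number $a$. Thus
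$$\int(F_v-a)\,\mu\le c\mathcal L\,N(\mu)\qquad\text{for all }\mu\in V.$$
Taking $\mu=\rho\,\operatorname{sign}(F_v-a)$ yields (4). ∎

## Appendix E. Proof of Theorem 4

**Proof.** Put $M=\sup\ell=2c\mathcal L$. Define $r$ as in Appendix B, with $p(\phi\mid\gamma)$ and $q(\xi\mid\gamma,\phi)$ in place of $p(\phi)$ and $q(\xi)$. The chain rule for densities gives $\varepsilon_e(h)=r(f_e,D_e^\Phi,D_e^\Xi)$. We check the three lines of (6). The first is unchanged.

For the second, fix $\gamma$. The function
$$G(\phi)=\int\ell\big(h(\gamma+\phi+\xi),f_s(\gamma)\big)\,D_t^\Xi(\xi\mid\gamma,\phi)\,d\xi$$
takes values in $[0,M]$. By saturation, $R_\Phi$ is the volume of $\mathcal Z^\Phi$. Therefore
$$\int G\,(D_t^\Phi-D^\Phi)\,d\phi=\int\Big(G-\frac M2\Big)(D_t^\Phi-D^\Phi)\,d\phi\le\frac M2\,BR_\Phi.$$
Averaging over $\gamma$ gives the second line.

For the third, every slice along $\Xi$ satisfies (4) with $a=M/2$. Apply (5) to the two conditional densities at each $(\gamma,\phi)$, and average over the source law of $(\gamma,\phi)$.

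The averaged $d$ is again a pseudometric, so (7) holds. Summing the three lines and averaging over the sources gives (3). ∎
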